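# How Many Lessons? An Exact Round Hierarchy for Moderated Teaching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concepts that are intractable to learn from random examples can be taught in rounds by a teacher who only withholds examples. This paper asks how many rounds are needed, and shows that the answer is governed by the learner's tolerance to noise. Call a learner $\alpha$-robust if, under every distribution, its error is at most $\alpha$ times that of the best hypothesis in its class, plus $\epsilon$. The threshold for $R$ rounds is
$$\alpha_R=1+\frac1{2^R-2}.$$
Above it, every polynomial-size circuit can be taught in $R$ rounds, by filtering alone, to an explicit polynomial-time $\alpha$-robust learner. Below it, $R$ rounds do not suffice for general concept classes, even if the teacher may relabel examples. This lower bound is exponential and unconditional for statistical query learners and for black-box learners. For two rounds of filtering it extends to all polynomial-time learners, unless the target class is already PAC learnable.

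## 1 Introduction

A teacher can make a hard concept accessible by dividing it into lessons. Trimbach and Littman (2019) formalized this in the IMPACT model. In each round, the teacher shows the learner a subset of a correctly labeled random sample. The learner fits a hypothesis from a simple class and keeps it as a new attribute. They gave curricula for Boolean formulae, threshold circuits and acyclic automata, all of which are cryptographically hard in the PAC model.

Two contentions run through their paper: the division into rounds is necessary, and the ability to relabel examples is not. Their curricula use one round for each node of the target, however, and they give no general lower bound on the number of rounds. This leaves open whether long curricula are more powerful than short ones, and whether relabeling can shorten them.

The answer depends on what makes a lesson simple. For a fixed class, such as conjunctions of two attributes, counting rounds amounts to counting gates. We instead allow any lesson class, and ask that it be learnable from imperfect labels with approximation ratio $\alpha$. For statistical query learners and for black-box learners, the number of rounds needed to teach arbitrary concepts is then exactly
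$$R(\alpha)=\Big\lceil \log_2\Big(2+\frac1{\alpha-1}\Big)\Big\rceil$$
for every constant $\alpha>1$ other than the thresholds $3/2,\ 7/6,\ 15/14,\dots$ themselves. This number does not depend on the size or depth of the target, and it is the same for filtering and relabeling teachers. In these models, every additional round helps and relabeling saves none.

The formula has a short explanation. With $R$ rounds, a learner can consult $2^R-1$ functions of the original input, one for each history of derived attributes. An $\alpha$-robust class can be unpredictable on at most a $1-1/\alpha$ share of the domain. Covering an unpredictable target therefore requires $(2^R-1)(1-1/\alpha)\ge1$. We make this precise, and we construct a teacher who wastes none of these shares.

## 2 Related Work

Rivest and Sloan (1994) teach a circuit gate by gate, labeling examples with the values of intermediate gates. Trimbach and Littman (2019) replace relabeling by filtering, motivated by the concern about collusion in Zilles et al. (2011). Daniely (2026) shows that residual networks can exploit a hierarchy of auxiliary labels. In these works the number of lessons or labels grows with the circuit.

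Another approach is to encode the target in the data. Medvedev et al. (2026) learn all small circuits from a training distribution that encodes the circuit. Coded keys also appear in the constructions of Decatur, Goldreich and Ron (1999) and Servedio (2000). Our lesson class carries a key as well. Here the key must survive an adversary who chooses both the distribution and the label errors, and we need the optimal tolerance.

To achieve this, we use the two-source extractor architecture of Chattopadhyay and Zuckerman (2019), as refined by Ben-Aroya, Doron and Ta-Shma (2017) and Li (2023). Ben-Aroya, Doron and Ta-Shma (2020) relate such objects to list decoding from erasures. We insert a Parvaresh–Vardy (2005) code, analyzed as in Guruswami, Umans and Vadhan (2009), and show that the result can be decoded with statistical queries.

The lower bounds borrow $L_1$ duality for agnostic learning (Dachman-Soled et al., 2015), rounding by a random threshold (Kalai et al., 2008), and decorrelation by conditioning (Barak, Raghavendra and Steurer, 2011).

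## 3 Problem Descriptions

The domain is $\mathcal X=\{0,1\}^n$, and logarithms are binary. A *concept family* consists of functions $f_k:\mathcal X\to\{0,1\}$ indexed by keys $k\in\{0,1\}^s$. Its *evaluator* is the map $(k,x)\mapsto f_k(x)$, and a call to it counts as one step. Polynomial-size formulae, threshold circuits, acyclic automata and general circuits have $s=\mathrm{poly}(n)$ and polynomial-time evaluators.

For a distribution $P$ on labeled examples, let $\mathrm{err}(g)=\Pr_P[g(x)\ne y]$. For $\alpha\ge1$, a learner for a class $\mathcal H$ is **$\alpha$-robust** if, for every $P$ and every accuracy $\epsilon>0$, its output $g$ satisfies
$$\mathbf E\,\mathrm{err}(g)\le \alpha\min_{h\in\mathcal H}\mathrm{err}(h)+\epsilon .$$
The output need not lie in $\mathcal H$. The case $\alpha=1$ is agnostic learning, and every $\alpha$-robust learner is a PAC learner.

A *statistical query* (SQ) learner sees only expectations of $[-1,1]$-valued functions of its choice, each up to an adversarial error $\tau$ called the tolerance (Kearns, 1998). An efficient SQ learner can be simulated efficiently from examples.

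## 4 A Framework for Counting Rounds

In round $r$ the learner sees $x$ together with derived attributes $z\in\{0,1\}^{r-1}$. The *lesson class* $\mathcal H_r$ consists of Boolean functions of $(x,z)$. The *composition* of $h_1,\dots,h_R$ computes $z_r=h_r(x,z_1,\dots,z_{r-1})$ in turn and outputs $z_R$.

A filtering teacher has no control over a hypothesis on the examples it withheld. The following definition allows the worst.

**Definition 1.** A *filtering curriculum* for $f$ consists of sets $F_1,\dots,F_R\subseteq\mathcal X$, with $F_R=\mathcal X$, and targets $h_r\in\mathcal H_r$. A string $z$ is *admissible* for $x$ if $z_i=f(x)$ for every $i\le|z|$ with $x\in F_i$. We require $h_r(x,z)=f(x)$ whenever $x\in F_r$ and $z\in\{0,1\}^{r-1}$ is admissible for $x$.

For example, take a circuit with negations only at its inputs, and keep in each round the examples on which the current gate agrees with the label. This is the correlated-example rule of Trimbach and Littman, and it satisfies the definition.

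**Lemma 2.** Suppose $f$ has a filtering curriculum, and let $\mathcal D$ be any distribution on $\mathcal X$.

(i) Let the teacher draw a sample $S$ of at least $\epsilon^{-1}\big(\sum_r\ln|\mathcal H_r|+\ln\frac1\delta\big)$ examples and show $S\cap F_r$ in round $r$. Every round has a consistent hypothesis in $\mathcal H_r$. Whichever ones the learner chooses, their composition has error at most $\epsilon$ with probability at least $1-\delta$.

(ii) For constant $R$, polynomially many examples also suffice for arbitrary efficient PAC learners for the classes $\mathcal H_r$, proper or not.

*Proof.* (i) By induction, the derived attributes are admissible at every point of $S$. Hence $h_r$ is consistent with lesson $r$, and any consistent choice preserves admissibility. The final composition fits $S$. A union bound over the at most $\prod_r|\mathcal H_r|$ compositions finishes the proof.

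(ii) Suppose learner $r$ needs $m_r$ examples for expected error $\epsilon_r$. In round $r$, filter a separate batch of $n_r=\lceil m_r/\epsilon_r^2\rceil$ examples. Let $u_r$ be the expected mass of points whose attributes are inadmissible after round $r$, so $u_0=0$.

If $\mathcal D(F_r)\le\epsilon_r$, then $u_r\le u_{r-1}+\epsilon_r$. Otherwise, at least $m_r$ examples survive except with probability $\epsilon_r$. They all agree with $h_r$ except with probability $n_ru_{r-1}$. Coupling with a run labeled by $h_r$ gives, in either case,
$$u_r\le2\epsilon_r+(n_r+2)u_{r-1}.$$
Choose $\epsilon_R=\epsilon\delta/3$ and $\epsilon_{r-1}=\epsilon_r/(3(n_r+2))$. Then $u_r\le3\epsilon_r$ for all $r$, and Markov's inequality applies. ∎

The lower bounds need much less structure. Say that the lesson classes *express $f$ within $\kappa$* if some composition of their members differs from $f$ on at most a $\kappa$ fraction of $\mathcal X$. The targets of a filtering or relabeling curriculum express $f$ exactly. Moreover, if the learner's hypotheses lie in the lesson classes, then success to error $\kappa$ under the uniform distribution implies expression within $\kappa$, whatever the teacher did.

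For $|z|=r-1$, call $h_z=h_r(\cdot,z)$ a *section*. A composition is a decision tree whose nodes are its
$$q=2^R-1$$
sections. Appending a fixed $z$ to every example turns an $\alpha$-robust learner for $\mathcal H_r$ into one for the class of its $z$-sections.

## 5 Algorithms and Analyses

Let $\alpha_R=q/(q-1)$, with $\alpha_1=\infty$.

**Theorem 3.** Fix $R\ge1$ and $\alpha\ge1$.

(a) If $\alpha>\alpha_R$, every concept family has lesson classes over which each concept has an $R$-round filtering curriculum. These classes have deterministic $\alpha$-robust SQ learners with running time and inverse tolerance $\mathrm{poly}(n,s,1/\epsilon)$. Also, $\log|\mathcal H_r|$ is polynomial, consistent hypotheses can be found in polynomial time, and the filters are computable in polynomial time from the key. All algorithms use the family only through its evaluator.

(b) If $\alpha<\alpha_R$, then for almost every family with $s=n$, any $R$ lesson classes that express its concepts within a small enough constant include one that requires $2^{\Omega(n)}$ statistical queries or tolerance $2^{-\Omega(n)}$ to learn $\alpha$-robustly.

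(c) If $\alpha<\alpha_R$, any $R$-round scheme with $\alpha$-robust learners that works for every family through its evaluator requires $2^{\Omega(n)}$ examples or evaluator calls.

(d) If $\alpha<3/2$, any family with two-round filtering curricula whose lesson classes have polynomial-time $\alpha$-robust learners is PAC learnable in polynomial time.

Sections 5.1–5.3 prove (a). Sections 5.4–5.6 prove the other parts, with quantitative statements.

### 5.1 A Decodable Coloring

Each key will color the domain with $q$ colors. The aim is that any well-spread distribution that underweights a color reveals the key.

Pad keys and inputs with zeros to a common length $\ell$, which we may assume exceeds any fixed constant. A distribution has min-entropy at least $t$ if no point has mass above $2^{-t}$. Closeness means total variation distance. We use three known polynomial-time constructions.

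**Extractors** (Guruswami, Umans and Vadhan, 2009). For $2d\le n'$ and $\zeta>0$, there is a map $\mathrm{Ext}(y,v)\in\{0,1\}^d$ with $|y|=n'$ and $|v|=O(\log(n'/\zeta))$. Its output is $\zeta$-close to uniform whenever $y$ has min-entropy at least $2d$ and $v$ is uniform and independent.

**Somewhere condensers** (Barak et al., 2010; Zuckerman, 2007). For each constant $\beta\in(0,1/2]$, there is a constant $c$ and, for large $a$, a map $\Gamma:\{0,1\}^a\to(\{0,1\}^b)^c$ with $\Omega(a)\le b\le a$. It sends every source of min-entropy at least $a/3$ to within $2^{-\Omega(a)}$ of a mixture of sources, each having a block of min-entropy at least $(1-\beta)b$. By repeating blocks, we take $c$ to be a power of two.

**Non-malleable extractors** (Li, 2023, Theorems 1.11 and 7.2). For constant $t$, $\xi=1/\mathrm{poly}(\ell)$ and large $\ell$, there is a one-bit map $\mathrm{nmExt}(x,\sigma)$ with $|x|=\ell$ and $\log(1/\xi)-1\le|\sigma|\le C_t\log(\ell/\xi)$ that has the following property. Let $x$ have min-entropy at least $C_t\log(\ell/\xi)$, let $\sigma$ be uniform and independent, and let $A_1,\dots,A_t$ be maps on seeds with no fixed points. Then
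$$\big(\mathrm{nmExt}(x,\sigma),\ \mathrm{nmExt}(x,A_1(\sigma)),\dots,\mathrm{nmExt}(x,A_t(\sigma)),\ \sigma\big)$$
is $\xi$-close to the same tuple with its first entry replaced by an independent uniform bit.

**Lemma 4.** There are an absolute constant $c$ and a power of four $K$, depending only on $\ell$, with $\ell\le K\le\ell^{O(1)}$, such that the following holds. For every $1\le d=O(\log\ell)$ there is a polynomial-time map
$$G:\{0,1\}^\ell\times[K]\times[c]\to\{0,1\}^d .$$
Given $B\subseteq\{0,1\}^d$ of density at most $1/K$, one can compute in polynomial time a list of keys such that, for each unlisted $k$, fewer than $K^{1/3}$ indices $j$ have $G(k,j,i)\in B$ for all $i$.

*Proof.* Let $L$ be a power of two with $\ell\le L\le\ell^{O(1)}$, to be fixed below. Put $\lambda=L^3$, and let $\mathbb F$ be the field of size $L^6$. Let $m$ be least with $\lambda^m>4^d$. Then $m=O(1)$ and $\lambda^m\le\lambda4^d$.

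View $k$ as a polynomial in $\mathbb F[U]$ of degree below $\ell$. Fix an irreducible polynomial $E$ of degree $\ell$, and define
$$k_i=k^{\lambda^i}\bmod E,\qquad y_k(u)=(k_0(u),\dots,k_{m-1}(u))\in\mathbb F^m .$$
The string $y_k(u)$ has between $4d$ and $\ell$ bits. Using the extractor with error $1/L$, set
$$G_0(k,\omega)=\mathrm{Ext}(y_k(u),v),\qquad \omega=(u,v).$$
The length of $\omega$ is at most $C\log L$ for an absolute constant $C\ge1$ that does not depend on $d$.

Suppose $B$ has density at most $1/L$. By enumeration, compute
$$\mathcal Y=\{y\in\mathbb F^m:\Pr_v[\mathrm{Ext}(y,v)\in B]>2/L\}.$$
We have $|\mathcal Y|<4^d$, since otherwise the uniform distribution on $\mathcal Y$ would violate the extractor property. Linear algebra therefore gives a nonzero $m$-variate polynomial $Q$, with individual degrees below $\lambda$, that vanishes on $\mathcal Y$.

Suppose $y_k(u)\in\mathcal Y$ for more than $L^5$ values of $u$. The polynomial $Q(k_0,\dots,k_{m-1})\in\mathbb F[U]$ has degree at most $m\lambda\ell\le L^5$, so it is zero. Hence $k$ is a root, in the field $\mathbb F[U]/(E)$, of
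$$Q(Z,Z^\lambda,\dots,Z^{\lambda^{m-1}}).$$
This polynomial is nonzero and has degree below $\lambda^m$. List its roots. In characteristic two, both $E$ and the roots can be found in deterministic polynomial time (Shoup, 1990; Berlekamp, 1970). Every unlisted key satisfies
$$\Pr_\omega[G_0(k,\omega)\in B]\le3/L .$$

Now take the condenser with $\beta=1/(2C)$. Choose an even $a=\Theta(\log\ell)$ large enough that $b\ge C(1+\log\ell)$. Set $L=2^{\lfloor b/C\rfloor}$ and $K=2^a\ge L$. Pad $\omega$ to $b$ bits with ignored bits, and define $G(k,j,i)=G_0(k,\Gamma_i(j))$.

For an unlisted key, the set $\Omega=\{\omega:G_0(k,\omega)\in B\}$ has density at most $6\cdot2^{-2\beta b}\le2^{-\beta b}/4$. A block of min-entropy $(1-\beta)b$ lies in $\Omega$ with probability at most $1/4$. If $2^{a/3}$ or more indices $j$ had all their blocks in $\Omega$, the uniform distribution on them would contradict the condenser property. ∎

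**Theorem 5.** For all constants $q\ge2$ and $\eta\in(0,1)$, there are a polynomial $M=M(\ell)$, a polynomial-time coloring $(k,x)\mapsto\chi_k(x)\in[q]$, and a deterministic polynomial-time decoder with the following property. Let $\mu$ be a distribution on $\mathcal X$ with all point masses at most $1/M$. Using statistical queries to $\mu$ of tolerance $1/M$, the decoder lists at most $M$ keys. Every unlisted key $k$ satisfies
$$\mu(\chi_k=w)\ge(1-\eta)/q\qquad\text{for every color }w .$$

*Proof.* Partition $\mathbb R$ into $q$ intervals with rational cut points, each of standard Gaussian measure at least $(1-\eta/2)/q$. There are an integer $p$ and a number $\theta>0$ with this property: if the first $p$ moments of $Y'$ are within $\theta$ of the Gaussian moments, and $|Y-Y'|\le\theta$, then $Y$ gives each interval probability at least $(1-\eta)/q$. Otherwise, a sequence of counterexamples with $p\to\infty$ and $\theta\to0$ would converge in distribution to a Gaussian by the method of moments, a contradiction.

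*The coloring.* Take $c$ and $K$ from Lemma 4, and put
$$t=pc,\qquad\gamma=K^{-p},\qquad\xi=\gamma/(2cK^2).$$
Let $\phi_\sigma(x)=(-1)^{\mathrm{nmExt}(x,\sigma)}$. Identify the seeds with $[K]\times[c]\times\{0,1\}^d$. The bounds on the seed length give $1\le d=O(\log\ell)$. Define
$$Z_j(x)=\prod_{i=1}^c\phi_{(j,i,G(k,j,i))}(x),\qquad Y(x)=K^{-1/2}\sum_{j=1}^KZ_j(x).$$
Let $\chi_k(x)$ be the index of the interval containing $Y(x)$.

*The decoder.* For each set $I$ of at most $t$ seeds, estimate the bias $\mathbf E_\mu\prod_{\sigma\in I}\phi_\sigma$ within $\gamma$. Flag every seed belonging to a set whose estimate has magnitude at least $2\gamma$. Let $B$ be the set of third components of flagged seeds, and output the list from Lemma 4. Choose $M$ to exceed the list size, $1/\gamma$ and $(\ell/\xi)^{C_t}$.

*The set $B$ is small.* For each flagged $\sigma$, choose a set $I_\sigma\ni\sigma$ of at most $t$ seeds whose true bias has magnitude at least $\gamma$. Choose maps $A_1,\dots,A_t$ without fixed points whose values at each flagged $\sigma$ include $I_\sigma\setminus\{\sigma\}$.

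Consider the statistic that is zero at unflagged seeds, and at a flagged $\sigma$ equals $\prod_{\sigma'\in I_\sigma}\phi_{\sigma'}(x)$ times the sign of its bias. Its mean is at least $\gamma$ times the fraction of flagged seeds. Its mean becomes zero when $\phi_\sigma(x)$ is replaced by a uniform sign. By non-malleability, the flagged fraction is at most $2\xi/\gamma=1/(cK^2)$. Thus $|B|\le2^d/K$, as Lemma 4 requires.

*Unlisted keys are balanced.* Fix an unlisted $k$. Let $J$ be the set of indices $j$ for which $Z_j$ uses an unflagged seed. By Lemma 4, $|J|>K-K^{1/3}$. So $Y'=K^{-1/2}\sum_{j\in J}Z_j$ satisfies $|Y-Y'|\le K^{-1/6}$.

A nonempty product of at most $p$ distinct variables $Z_j$ with $j\in J$ involves at most $t$ seeds. These seeds are distinct and one is unflagged, so the product has bias at most $3\gamma$ in magnitude. Expanding powers, each of the first $p$ moments of $Y'$ is within $3\gamma K^{p/2}=3K^{-p/2}$ of its value for independent uniform signs. Those values tend to the Gaussian moments as $K\to\infty$. For large $\ell$, the choice of $p$ and $\theta$ completes the proof. ∎

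### 5.2 The Learner

Given $\alpha>\alpha_R$, define $\eta$ by $(q-1)(1-\eta)/q=1/\alpha$, and apply Theorem 5. For a key $k$, a color $w$ and a map $\pi:[q]\to\{0,1\}$, let
$$h_{k,w,\pi}(x)=\begin{cases}f_k(x)&\text{if }\chi_k(x)=w,\\ \pi(\chi_k(x))&\text{otherwise.}\end{cases}$$
Let $\mathcal H$ consist of these functions together with the *tables*, which are the functions that are constant outside a set of fewer than $M$ points. Let $\mathcal H_r$ consist of the functions of $(x,z)$ whose sections all lie in $\mathcal H$. Then $\log|\mathcal H_r|$ is polynomial.

**Lemma 6.** Each $\mathcal H_r$ has an efficient deterministic $\alpha$-robust SQ learner. A consistent member of $\mathcal H_r$ can be found in polynomial time whenever one exists.

*Proof.* It suffices to treat $\mathcal H$. For $\mathcal H_r$, handle the constantly many values of $z$ separately, ignoring in the SQ learner those of mass $O(\epsilon/2^R)$, and rescale $\epsilon$.

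Put $\epsilon'=\epsilon/7$ and $\rho=\epsilon'/M$. The learner takes four steps.

1. Find a set $A$ of at most $2/\rho$ points that contains every point of mass at least $\rho$. To do so, extend prefixes one bit at a time, estimate their masses within $\rho/4$, and keep those with estimates at least $3\rho/4$.
2. At each point of $A$, estimate the masses of both labels within $\epsilon'/|A|$. Let $g_y$ predict the label with the larger estimate on $A$, and $y$ elsewhere.
3. For $y=0,1$, estimate $p_y=P(x\notin A,\ \text{label}=y)$ within $\epsilon'$. If both estimates are at least $2\epsilon'$, run the decoder on both conditional distributions $\mu_y=P(\,\cdot\mid x\notin A,\ \text{label}=y)$.
4. Estimate within $\epsilon'$ the errors of $g_0$, $g_1$ and all $h_{k,w,\pi}$ with listed keys. Return the best.

When the decoder runs, $p_y\ge\epsilon'$. So $\mu_y$ has point masses at most $\rho/\epsilon'=1/M$, and queries to it can be simulated with inverse-polynomial tolerance.

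Let $p_*=\min(p_0,p_1)$, and fix $h\in\mathcal H$. Let $e_{\rm in}$ and $e_{\rm out}$ be its error masses inside and outside $A$. The better of $g_0,g_1$ has error at most $e_{\rm in}+2\epsilon'+p_*$. There are four cases.

- If the decoder did not run, then $p_*\le3\epsilon'$.
- If $h$ is a table, its exceptional points outside $A$ have mass at most $M\rho=\epsilon'$. So $p_*\le e_{\rm out}+\epsilon'$.
- If $h=h_{k,w,\pi}$ and $k$ was listed, then $h$ is itself a candidate.
- Otherwise, Theorem 5 applies to $k$ under both $\mu_0$ and $\mu_1$, and
$$e_{\rm out}\ge\sum_{w'\ne w}p_{1-\pi(w')}\,\mu_{1-\pi(w')}(\chi_k=w')\ge\frac{(q-1)(1-\eta)}q\,p_*=\frac{p_*}{\alpha}.$$

In every case some candidate has error at most $\alpha\,\mathrm{err}(h)+5\epsilon'$. Selection loses at most $2\epsilon'$, which proves robustness.

Now take a sample consistent with some $h\in\mathcal H$. If either label occurs at fewer than $M$ distinct points, a table fits. Otherwise $h=h_{k,w,\pi}$ for some $k,w,\pi$. For any $w'\ne w$, the points labeled $1-\pi(w')$ avoid color $w'$. The decoder, run on the uniform distribution over these distinct points, must therefore list $k$. Run it for both labels and test all candidates. ∎

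### 5.3 The Teacher

Identify the $q$ colors with the binary strings of length less than $R$. The derived attributes will try to spell the color of $x$. The filters ensure that the first departure from this spelling reveals the label.

Fix $f=f_k$, and write $w=\chi_k(x)$. The teacher uses
$$F_r=\{x:\ |w|<r\ \text{ or }\ w_r=f(x)\}.$$
For $|z|=r-1$, the target is
$$h_r(x,z)=\begin{cases}f(x)&\text{if }z=w,\\ w_r&\text{if $z$ is a proper prefix of }w,\\ z_i&\text{otherwise, for the least $i$ such that $z_1\cdots z_i$ is not a prefix of }w.\end{cases}$$

**Lemma 7.** These sets and targets form a filtering curriculum for $f$.

*Proof.* Every color has length less than $R$, so $F_R=\mathcal X$. The section at $z$ equals $f$ on color $z$ and is constant on each other color. Hence $h_r\in\mathcal H_r$.

Let $x\in F_r$, and let $z$ be admissible. In the first case the output is $f(x)$. In the second case $|w|\ge r$, so $w_r=f(x)$ by the definition of $F_r$.

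In the third case, suppose $z_i\ne f(x)$. Either $i=|w|+1$, or else $w_i\ne z_i$ and hence $w_i=f(x)$. Both alternatives put $x$ in $F_i$, contradicting admissibility. ∎

Lemmas 6 and 7 prove Theorem 3(a).

### 5.4 Statistical Query Learners

For the next two lower bounds, assume $\alpha<\alpha_R$ and put
$$\Delta=1-q(1-1/\alpha)>0,\qquad\epsilon_0=\frac{\Delta}{8q},\qquad N=2^n .$$
A family with $s=n$ is an $N\times N$ Boolean matrix. In this subsection the learner may be randomized, may know the whole family, and may use unlimited computation.

**Lemma 8.** Suppose a class of functions on $\mathcal X$ has an $\alpha$-robust SQ learner that, at accuracy $\epsilon$, makes $T$ queries of tolerance $\tau\le\epsilon$. For every distribution $\mathcal D$, there is a space $\mathcal U$ of real functions, of dimension at most $(T+1)/(\epsilon\tau^2)$, with the following property. For each $h$ in the class, some $u\in\mathcal U$ and $\theta\in\mathbb R$ satisfy
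$$\Pr_{\mathcal D}\big[h(x)\ne\mathbf 1[u(x)>\theta]\big]\le\tfrac12(1-1/\alpha)+2\epsilon .$$

*Proof.* Use labels $\pm1$ and the inner product of $L^2(\mathcal D)$. Each query has the form $a(x)+y\,b(x)$ with $|b|\le1$. Consider the reference run, in which every query is answered by $\mathbf E_{\mathcal D}a$. It produces functions $b_1,\dots,b_T$ and a hypothesis $b_0$, all depending on the learner's coins.

The operator $\psi\mapsto\mathbf E\sum_{i=0}^T\langle b_i,\psi\rangle b_i$ is positive semidefinite and has trace at most $T+1$. Let $\mathcal U$ be the span of its eigenvectors with eigenvalue above $\epsilon\tau^2$. The dimension bound follows.

Take $\psi\perp\mathcal U$ with $|\psi|\le1$, and generate labels with $\mathbf E[y\mid x]=\psi(x)$. By Markov's inequality, with probability at least $1-\epsilon$ we have $|\langle b_i,\psi\rangle|\le\tau$ for all $i$. On this event, an oracle that gives the reference answer whenever it is valid reproduces the reference run. The output then has error at least $(1-\tau)/2$. Its expected error is thus at least $1/2-\epsilon$, and robustness gives
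$$\tfrac12-\epsilon\le\tfrac\alpha2\big(1-\langle h,\psi\rangle\big)+\epsilon .$$
Hence $\langle h,\psi\rangle\le1-1/\alpha+4\epsilon$.

By linear programming duality, the maximum of $\langle h,\psi\rangle$ over such $\psi$ equals $\min_{u\in\mathcal U}\mathbf E|h-u|$. Thresholding a minimizer at a uniform $\theta\in[-1,1]$ gives expected disagreement at most half this distance. ∎

**Theorem 9.** The following holds for all but an $e^{-\Delta^2N^2/64}$ fraction of families with $s=n$. Suppose $R$ lesson classes express every concept within $\Delta/8$. Suppose each has an $\alpha$-robust SQ learner that, at accuracy $\epsilon_0$, makes $T$ queries of tolerance $\tau\le\epsilon_0$. Then
$$\frac{T+1}{\tau^2}=\Omega\Big(\frac{\Delta^3\,2^n}{q^2n}\Big).$$

*Proof.* Apply Lemma 8, under the uniform distribution, to each of the $q$ classes of sections. Let $d=(T+1)/(\epsilon_0\tau^2)$. In the tree expressing $f_k$, replace every section by its approximation. The new tree differs from $f_k$ on at most the fraction
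$$\frac\Delta8+\frac q2\Big(1-\frac1\alpha\Big)+2q\epsilon_0=\frac12-\frac\Delta8 .$$

At a fixed node, the approximations for all keys form a matrix of sign rank at most $d+1$. There are at most $2^{O(dN\log N)}$ such matrices (Alon, Moran and Yehudayoff, 2016). So the new trees form one of $2^{O(qdnN)}$ possible matrices.

By Hoeffding's inequality, a fixed matrix is this close to a random family with probability at most $e^{-\Delta^2N^2/32}$. A union bound gives $d=\Omega(\Delta^2N/(qn))$ outside the stated fraction of families. ∎

Decreasing the tolerance to $\epsilon_0$ only helps a learner, so Theorem 3(b) follows.

### 5.5 Black-Box Learners

We now let the learner inspect individual examples. A *black-box scheme* assigns lesson classes to every family, in any way whatever. For each round it has one learner, which accesses the family only through the evaluator and is $\alpha$-robust for the assigned class. The construction in Theorem 3(a) is such a scheme.

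**Theorem 10.** Suppose a black-box scheme expresses, within $\Delta/8$, every concept of every family with $s=n$. Suppose that at accuracy $\epsilon_0$ its learners use at most $T$ examples and $T$ evaluator calls, including the calls needed to predict one test point. Then
$$T+1=\Omega\big(\Delta\,q^{-3/2}\,2^{n/4}\big).$$

*Proof.* Draw independently and uniformly a key $k$, a family $\mathcal C'$ and a function $f$. Let $\mathcal C$ be $\mathcal C'$ with row $k$ replaced by $f$. Choose a composition expressing $f$ as a function of $(\mathcal C,k)$, and let $V(x)\in\{0,1\}^q$ list the values of its sections. We will add noise to one section so that its labels look uniform.

*Making the sections nearly independent across points.* Put $m=T+1$ and $J=\lceil\sqrt N\rceil$. Draw independent uniform points $x_1,x_2,\dots$, and consider the conditional entropies
$$a_j=H\big(V(x_{j+1})\mid k,\mathcal C',x_1,\dots,x_{j+1},V(x_1),\dots,V(x_j)\big).$$
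They lie in $[0,q]$ and are nonincreasing, by exchangeability. Since $\sum_{j=0}^{J-1}(a_j-a_{j+m})\le mq$, some $j<J$ has $a_j-a_{j+m}\le mq/J$. Fix it, and let
$$W=\big(k,\mathcal C',x_1,\dots,x_j,V(x_1),\dots,V(x_j)\big).$$
Condition on $W$ and on the next $m$ points. The expected relative entropy between the joint law of their $V$-values and the product of the marginal laws is
$$ma_j-\sum_{i=0}^{m-1}a_{j+i}\le m^2q/J .$$
By Pinsker's inequality, the expected total variation distance is at most $\nu=m\sqrt{q/J}$.

*Finding an uncertain section.* Given $W$, let $c_z(x)$ be a most likely value of $h_z(x)$, and let $b_z(x)\le1/2$ be the probability of the other value. Let $\hat f$ be the tree with sections $c_z$. For uniform $x$,
$$\Pr[\hat f(x)\ne f(x)]\le\Delta/8+\sum_z\mathbf E\,b_z(x).$$

Fix $k,\mathcal C',x_1,\dots,x_j$, which are independent of $f$. Then $\hat f$ ranges over at most $2^{qJ}$ fixed functions. Hoeffding's maximal inequality bounds the expected largest agreement of these functions with $f$ by $1/2+\sqrt{qJ/N}$. Consequently, for some fixed $z$, the number $\bar b=\mathbf E\,b_z(x)$ satisfies
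$$q\bar b\ge\tfrac12-\tfrac\Delta8-\sqrt{qJ/N}.\tag{1}$$

*Hiding the section.* Define a distribution $P$, depending on $W$ and $f$, as follows. Draw $x$ uniformly and set $y=h_z(x)$. If this value equals $c_z(x)$, flip it with probability
$$\frac{1/2-b_z(x)}{1-b_z(x)}.$$
Given only $W$ and $x$, the label is uniform, and it differs from $h_z(x)$ with probability $1/2-b_z(x)$. Thus $\mathbf E\,\mathrm{err}(h_z)=1/2-\bar b$. By the first step, $m$ examples from $P$ are, jointly with $W$, $\nu$-close to examples with independent uniform labels.

*Running the learner.* Give $T$ examples to the learner for $z$-sections, and use the last example as a test point. First suppose the labels are uniform and the evaluator is that of $\mathcal C'$. Then $k$ is independent of the run. With probability at least $1/2-T/N$, the learner errs without ever querying row $k$.

With examples from $P$, the probability of this event falls by at most $\nu$. On this event, replacing $\mathcal C'$ by $\mathcal C$ does not change the run. Robustness therefore gives
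$$\tfrac12-T/N-\nu\le\alpha\big(\tfrac12-\bar b\big)+\epsilon_0 .$$
It follows that $q\bar b\le(1-\Delta)/2+q(T/N+\nu)+\Delta/8$. Together with (1), this yields
$$\Delta/4\le\sqrt{qJ/N}+q(T/N+\nu)=O\big(q^{3/2}(T+1)N^{-1/4}\big).\qquad∎$$

This proves Theorem 3(c).

Theorems 9 and 10 do not require $R$ to be constant. For $\alpha=1$ we have $\Delta=1$, so learners with resources $\mathrm{poly}(n,1/\epsilon)$ need $R=\Omega(n)$ rounds. This is tight for $s=n$. Teach each bit $b$ of the key, and of its complement, as a constant, using the filter $\{x:f(x)=b\}$. The last lesson outputs the majority of the $2n$ attributes. If an admissible string is tied, it spells the key, and the lesson evaluates that concept.

### 5.6 Formulae, Threshold Circuits and Automata

At the first threshold, neither restriction on the learner is needed.

*Proof of Theorem 3(d).* Consider the sections $h_1$, $h_2(\cdot,0)$ and $h_2(\cdot,1)$ of a filtering curriculum. If $x\notin F_1$, both attribute values are admissible, so the last two sections are correct at $x$. If $x\in F_1$, then $h_1(x)$ and $h_2(x,f(x))$ are correct. Under any distribution, some section therefore has error at most $1/3$.

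Run the three section learners on unfiltered examples. One has expected error at most $\alpha/3+\epsilon$, which for small $\epsilon$ is a constant below $1/2$. Repetition and validation give a weak learner under every distribution. Boosting (Schapire, 1990) completes the proof. ∎

A one-round curriculum puts $f$ itself in the lesson class. So, under the assumptions of Kearns and Valiant (1994), each of the three problems studied by Trimbach and Littman needs exactly two filtering rounds when $\alpha>3/2$, and exactly three when $7/6<\alpha<3/2$.

### 5.7 Comparison to Previous Work

| | Rivest and Sloan | Trimbach and Littman | This paper |
|---|---|---|---|
| Teacher | relabels | filters | filters |
| Teacher uses | gate values | node values | key and labels |
| Rounds | one per gate | one per node | $R(\alpha)$, independent of size |
| Lesson class | single gates | single nodes | coded class of Section 5.2 |
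| Lower bound over all lesson classes | none | none | matching, for SQ and black-box learners |

The earlier lesson classes are natural and cheap to learn. Ours is built to attain the threshold, and the degree of its polynomial running time grows as $\alpha$ approaches $\alpha_R$. The lower bounds show that, in the two models above, no other way of encoding information in lessons does better.

## 6 Conclusion

For statistical query and black-box learners, $R$ lessons suffice to teach arbitrary concepts when $(2^R-1)(1-1/\alpha)>1$, and do not when this quantity is below $1$. A teacher who only filters attains a bound that a teacher who relabels cannot beat.

Two cases remain open. We have not determined what happens at $\alpha=\alpha_R$. Also, for $R\ge3$ our lower bounds concern general concept families, and do not rule out a polynomial-time scheme that exploits the internal structure of circuits. For SQ learners, Lemma 8 shows what such a scheme would entail: every family of small circuits, including the parities, would be approximated with constant advantage by constant-size trees of halfspaces over polynomially many fixed features.
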